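# Arithmetic Limits of Exact Optimal Designs for Regression on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear regression on a compact connected Lie group in terms of eigenfunctions of the Laplace–Beltrami operator. We ask whether an exact design can be $\Phi_p$-optimal among all probability measures if its points are taken from an equally spaced grid, or have finite order.

For estimating all coefficients up to level $L$ on $\mathrm{SO}(3)$, such a design with Euler angles in $\pi\mathbb Q$ exists if and only if $L\le5$, whatever the mesh, the sample size and the replications. For $L\ge6$ at least $cL$ distinct values of the second Euler angle must lie outside $\pi\mathbb Q$, and this order is sharp. We also determine the thresholds for $\mathbb S^2\times\mathrm{SO}(3)$ and for all spheres $\mathbb S^m$, $m\ge2$.

On a non-abelian group with a bi-invariant metric, no $\lambda$-design consists of elements of finite order once $\lambda$ exceeds an absolute multiple of the eigenvalue of the adjoint representation of a simple factor. No unitary $8$-design in any dimension $N\geq2$ consists of matrices of finite order. These results concern exact optimality and do not give a uniform gap in efficiency.

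## 1. Introduction

Regression with a rotation as predictor occurs in crystallography, engineering and molecular biology. The predictor is often sampled at equally spaced Euler angles, because such grids admit fast Fourier transforms (Kostelec and Rockmore, 2008). The docking method of Padhorny et al. (2016) works in this way, and then thins the grid to correct its non-uniformity.

Motivated by that application, Chakraborty, Dette and Kroll (2024) studied optimal designs on compact Lie groups. They proved that Haar measure is $\Phi_p$-optimal and that $\lambda$-designs of sufficient strength are exact optimal designs. Related results for spheres are due to Dette et al. (2005, 2019) and Haines (2024). Chakraborty, Dette and Kroll also showed numerically that uniformly weighted Euler grids lose efficiency. Their optimal designs on the circle and their smallest one on $\mathrm{SO}(3)$ are finite groups, but their larger examples rely on numerically computed point sets.

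The obvious improvement would be to keep the grid and to choose the replications so that the design becomes optimal. With real weights this is possible at every level, by the quadrature formula of Kostelec and Rockmore. An exact design needs rational weights. Since refining the grid supplies arbitrarily many unknowns for a fixed number of equations, one may expect a solution.

This paper determines how far that improvement can go. We call an angle *rational* if it belongs to $\pi\mathbb Q$.

First, for estimating all coefficients on $\mathrm{SO}(3)$, exact optimal designs with rational Euler angles exist up to level $5$ and no further. We find the sharp threshold also for subsets of levels and for every sphere $\mathbb S^m$, $m\ge2$ (Theorem 3.1). On $\mathrm{SO}(3)$, $\mathbb S^2$ and $\mathbb S^3$ a few additional points do not help, because the number of irrational polar angles must grow linearly with the level (Theorem 3.2). Rational *coordinates* behave differently: spherical designs with rational coordinates exist for every strength (Misawa, Sawa and Špiranec, 2026; see also Cui, Xia and Xiang, 2019).

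Secondly, we treat the coordinate-free analogue, in which all design points have finite order. The closest earlier results concern designs that are *subgroups*. Building on Guralnick and Tiep (2005), Bannai et al. (2020) showed that a finite subgroup of $\mathrm U(N)$ has unitary design strength at most $5$ for $N=2$ and at most $3$ for $N\ge3$. That work uses the classification of finite simple groups. We remove the group structure altogether. Arbitrary collections of elements of finite order have strength at most $5$ for $N=2$, which is sharp, and at most $7$ for $N\ge3$ (Theorem 5.3). A bound with an absolute constant holds on all non-abelian compact connected Lie groups (Theorem 4.2), although the elements of finite order are dense. We know of no earlier bounds of either kind.

Both parts start by averaging over Galois conjugates, a classical device of character theory. Section 2 relates optimality to quadrature. Section 3 treats rational angles and Section 4 treats elements of finite order. Section 5 contains the examples. The Appendix supplies a finite verification and an estimate for power sums.

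## 2. Exact designs for linear regression on Lie groups

Let $X$ be a compact connected Lie group with a bi-invariant metric, or a sphere $\mathbb S^m$ with $m\ge2$. Let $\xi_0$ be its invariant probability measure. Denote by $E_0,E_1,\dots$ the eigenspaces of the negative Laplace–Beltrami operator, with eigenvalues $0=\lambda_0<\lambda_1<\cdots$. Let the vector $\mathbf f$ consist of orthonormal bases of $E_0,\dots,E_L$. We consider the model
$$\mathbf E[Y\mid g]=\mathbf f(g)^\top\mathbf c$$
with independent observations of equal variance.

Fix a non-empty set $J\subset\{0,\dots,L\}$ of levels of interest and put $\ell=\max J$. Let $K$ consist of the $s$ columns of the identity matrix that belong to these levels. For a probability measure $\xi$ put $M(\xi)=\int\mathbf f\mathbf f^*\,d\xi$. If $\operatorname{range}K\subset\operatorname{range}M(\xi)$, define
$$C_K(\xi)=(K^*M(\xi)^-K)^{-1},\qquad \Phi_p(\xi)=\big(s^{-1}\operatorname{tr}C_K(\xi)^p\big)^{1/p},\qquad -\infty\le p<1,$$
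with the usual limits at $p=0$ and $p=-\infty$. Otherwise put $\Phi_p(\xi)=0$.

An *exact design* is a measure $n^{-1}\sum_{i=1}^n\delta_{g_i}$, where $n$ is arbitrary and points may be repeated. Equivalently, it is a finitely supported probability measure with rational weights. *Optimal* always means that $\Phi_p$ is maximal among all probability measures.

A *$\lambda$-design* is an exact design that integrates all eigenfunctions with eigenvalue at most $\lambda$ as $\xi_0$ does. On $\mathrm{SO}(3)$ and $\mathbb S^m$ a $\lambda_t$-design is also called a *$t$-design*.

To obtain lower bounds we need a converse to the sufficient condition of Chakraborty, Dette and Kroll. It follows from standard arguments (Pukelsheim, 2006).

**Proposition 2.1.** *For any $p\in[-\infty,1)$, a measure $\xi$ is $\Phi_p$-optimal if and only if $M(\xi)K=K$. In particular:*

*(a) on $\mathrm{SO}(3)$ and $\mathbb S^m$, an exact design is optimal if and only if it is an $(L+\ell)$-design;*

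*(b) if $0\in J$, every exact optimal design is a $\lambda_L$-design.*

*Proof.* Write $M=M(\xi)$ and $C=C_K(\xi)$, and let $K=MA$. Then $C^{-1}=A^*MA$ and
$$0\le(K-AC)^*M(K-AC)=K^*MK-C .$$
The addition formula for eigenfunctions gives $\operatorname{tr}K^*MK=s$. Hence $\Phi_p(\xi)\le s^{-1}\operatorname{tr}C\le1$.

If $\Phi_p(\xi)=1$, then $C=I_s$, and the non-negative matrix in the display has trace zero. Thus $M(K-A)=0$, that is, $MK=K$. Conversely, $MK=K$ implies $C=I_s$, and this holds for $\xi_0$.

The condition $MK=K$ says that $\xi$ integrates correctly all products of a function in $E_j$, $j\le L$, with one in $E_k$, $k\in J$. This proves (b).

In case (a), these products span an invariant subspace of $E_0\oplus\dots\oplus E_{L+\ell}$, whose summands are irreducible and inequivalent (under two-sided translations for $\mathrm{SO}(3)$). Let $Z_j\in E_j$ be the zonal harmonic, or the character in the case of $\mathrm{SO}(3)$. The $Z_j$ are orthogonal polynomials of degree $j$ in one variable, so $\int Z_aZ_bZ_{a+b}\,d\xi_0\neq0$. Given $i\le L+\ell$, put $j=|i-\ell|\le L$. Then $\int Z_jZ_\ell Z_i\,d\xi_0\ne0$, so the span contains $E_i$. ∎

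Optimality therefore does not depend on $p$.

## 3. Optimal designs with rational angles

The *polar angle* $\theta\in[0,\pi]$ of a point of $\mathbb S^m$ is its first hyperspherical angle. On $\mathrm{SO}(3)$ it is the second Euler angle $\beta$, and in this case we put $m=2$. Under $\xi_0$ it has the law $\nu_m$ with density proportional to $\sin^{m-1}\theta$. Define
$$\tau(m)=\begin{cases}11,&m=2,3,\\ 7,&4\le m\le7,\\ 5,&m=8,9,\\ 3,&m\ge10.\end{cases}$$

**Theorem 3.1.** *Let $X=\mathrm{SO}(3)$ or $X=\mathbb S^m$, $m\ge 2$.*

*(a) If $L+\ell\le\tau(m)$, there is an exact optimal design all of whose Euler angles, respectively hyperspherical angles, are rational.*

*(b) If $L+\ell>\tau(m)$, every exact optimal design has a point whose polar angle is not rational.*

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $X$ be $\mathrm{SO}(3)$, $\mathbb S^2$ or $\mathbb S^3$, and let $t=L+\ell\ge12$. Then every exact optimal design has at least $ct$ distinct irrational polar angles. On the other hand, there is an exact optimal design with only $t+1$ distinct polar angles.*

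### 3.1. Reduction to a linear program

By a *formula of degree $t$* for $\nu_m$ we mean a finitely supported probability measure on $[0,\pi]$, with rational weights, that integrates polynomials in $\cos\theta$ of degree at most $t$ as $\nu_m$ does. The law of the polar angle under a $t$-design is such a formula.

Conversely, formulas give designs by the usual product construction (Bajnok, 1992).

- On $\mathrm{SO}(3)$, combine a formula for $\beta$ with $t+1$ equally spaced values of each of $\alpha$ and $\gamma$. These values annihilate the Wigner functions $D^j_{ab}$ with $j\le t$ and $(a,b)\ne(0,0)$. The remaining function $D^j_{00}$ is a polynomial of degree $j$ in $\cos\beta$.
- On $\mathbb S^m$, combine a formula for $\nu_m$ with a $t$-design on $\mathbb S^{m-1}$. The latter averages a monomial of degree at most $t$ to a polynomial in $\cos\theta$ of degree at most $t$. The induction starts with $t+1$ equally spaced points on the circle.

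Since $\tau$ is non-increasing, Theorem 3.1 reduces to the following claim: *a formula of degree $t$ for $\nu_m$ with rational nodes exists if and only if $t\le\tau(m)$.*

Integrating the derivative of $\sin^m\theta\,\cos((2k-1)\theta)$ over $[0,\pi]$ gives
$$a_k:=\int\cos(2k\theta)\,d\nu_m=\prod_{j=1}^k\frac{2j-1-m}{2j-1+m}\in\mathbb Q. \tag{3.1}$$
Let $\mu$ and $\varphi$ be the Möbius and Euler functions. The sum of the $k$th powers of the primitive $q$th roots of unity is the Ramanujan sum
$$c_q(k)=\sum_{d\mid\gcd(q,k)}d\,\mu(q/d).$$

Suppose that a formula of degree at least $2T$ has rational nodes $\theta_i$ and weights $p_i$. Then $\zeta_i=e^{2\mathrm i\theta_i}$ is a root of unity, of order $q_i$ say, and
$$\sum_ip_i\,\frac{\zeta_i^k+\zeta_i^{-k}}2=a_k,\qquad 1\le k\le T.$$
The numbers $p_i$ and $a_k$ are rational. We may therefore average over the Galois group of a cyclotomic field containing all $\zeta_i$. With $u_q=\varphi(q)^{-1}\sum_{i:\,q_i=q}p_i\geq0$ we obtain $\sum_q\varphi(q)u_q=1$ and
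$$\sum_qu_q\,c_q(k)=a_k,\qquad1\le k\le T. \tag{3.2}$$
By Möbius inversion, (3.2) is equivalent to
$$\sum_{j\ge1}\mu(j)\,u_{jd}=A_d:=\frac1d\sum_{k\mid d}\mu(d/k)\,a_k,\qquad1\le d\le T. \tag{3.3}$$

This is a linear program in infinitely many variables. The next lemma gives four solutions of its dual.

**Lemma 3.3.** *Let $u_q\ge0$ be finitely supported with $\sum_q\varphi(q)u_q\le1$, and put $x_k=\sum_qu_qc_q(k)$. Then each of the following quantities is at most $1$:*
$$\begin{aligned}
\Lambda_2(x)&=-\tfrac32x_1-\tfrac12x_2,\\
\Lambda_3(x)&=-x_1+x_2+x_3,\\
\Lambda_4(x)&=-\tfrac{11}6x_1-\tfrac12x_2-\tfrac23x_3-x_4,\\
\Lambda_6(x)&=-\tfrac{83}{30}x_1-\tfrac34x_2-\tfrac13x_3-\tfrac34x_4-\tfrac25x_5-x_6 .
\end{aligned}$$

*Proof.* It suffices to show that $\Lambda_T(c_q(1),\dots,c_q(T))\le\varphi(q)$ for all $q\geq1$. This is verified in Appendix A.1. ∎

### 3.2. Proof of Theorem 3.1

*Non-existence.* A formula of degree $\tau(m)+1$ with rational nodes would satisfy (3.2) for $T=(\tau(m)+1)/2$. Lemma 3.3 would then give $\Lambda_T(a)\le1$. However, (3.1) gives the following values, all larger than $1$.

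| $m$ | $T$ | $\Lambda_T(a)$ |
|---|---|---|
| $2,\ 3$ | $6$ | $\frac{45256}{45045},\ \frac{83}{60}$ |
| $4,\ 5,\ 6,\ 7$ | $4$ | $\frac{3632}{3465},\ \frac{41}{36},\ \frac{10870}{9009},\ \frac{151}{120}$ |
| $8,\ 9$ | $3$ | $\frac{1351}{1287},\ \frac{38}{35}$ |
| $\ge10$ | $2$ | $1+\frac{m-9}{(m+1)(m+3)}$ |

*Existence.* Now put $T=(\tau(m)-1)/2\le5$. If $u$ is supported on $\{1,2,3,4,5,7\}$, then (3.3) consists of the first $T$ of the equations
$$u_1-u_2-u_3-u_5-u_7=A_1,\quad u_2-u_4=A_2,\quad u_3=A_3,\quad u_4=A_4,\quad u_5=A_5 .$$
Here
$$A_1=-\frac{m-1}{m+1},\qquad A_2=\frac{m(m-1)}{(m+1)(m+3)},\qquad A_3=\frac{16m(m-1)}{3(m+1)(m+3)(m+5)}.$$
Moreover $(A_4,A_5)=(\frac4{315},\frac{32}{495})$ for $m=2$, and $(A_4,A_5)=(0,\frac1{10})$ for $m=3$. The following table gives solutions, with blank entries equal to zero.

| $m$ | $u_1$ | $u_2$ | $u_3$ | $u_4$ | $u_5$ | $u_7$ | $\sum\varphi(q)u_q$ |
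|---|---|---|---|---|---|---|---|
| $2$ | | $\frac{46}{315}$ | $\frac{32}{315}$ | $\frac4{315}$ | $\frac{32}{495}$ | $\frac{73}{3465}$ | $\frac{376}{495}$ |
| $3$ | $\frac1{60}$ | $\frac14$ | $\frac16$ | | $\frac1{10}$ | | $1$ |
| $4$ | | $\frac{125}{315}$ | $\frac{64}{315}$ | $\frac{17}{315}$ | | | $\frac{41}{45}$ |
| $5$ | | $\frac49$ | $\frac29$ | $\frac1{36}$ | | | $\frac{17}{18}$ |
| $6$ | | $\frac{335}{693}$ | $\frac{160}{693}$ | $\frac5{693}$ | | | $\frac{95}{99}$ |
| $7$ | $\frac1{120}$ | $\frac{21}{40}$ | $\frac7{30}$ | | | | $1$ |
| $8$ | | $\frac{56}{99}$ | $\frac7{33}$ | | | | $\frac{98}{99}$ |
| $9$ | | $\frac35$ | $\frac15$ | | | | $1$ |
| $\ge10$ | | $\frac{m-1}{m+1}$ | | | | | $\frac{m-1}{m+1}$ |

Choose $u_{16}\ge0$ so that the total mass $\sum\varphi(q)u_q$ becomes $1$. This does not affect (3.2), because $c_{16}(k)=0$ for $1\le k\le7$.

For $q\ge2$ put weight $u_q$ on each node $\pi j/q$ with $0<j<q$ and $\gcd(j,q)=1$. Put weight $u_1/2$ on each of $0$ and $\pi$. By (3.2), this measure integrates the even polynomials in $\cos\theta$ of degree at most $2T$ correctly. It is symmetric about $\pi/2$, so it also integrates all odd polynomials correctly. Its degree is therefore at least $2T+1=\tau(m)$. ∎

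### 3.3. Proof of Theorem 3.2

The difficulty is that the conjugates of $e^{2\mathrm i\theta}$ may lie anywhere in $\mathbb C$ when $\theta$ is irrational. A node of small weight could then have a large effect after conjugation. The following estimate, in the spirit of Turán's power sum method, excludes this if there are few such nodes. It is proved in Appendix A.2.

**Lemma 3.4.** *There is an absolute constant $B>1$ with the following property. Let $z_1,\dots,z_R\in\mathbb C$ and $v_1,\dots,v_R\ge0$, with $W=\sum_j v_j\le1$. Put $b_k=\sum_jv_jz_j^k$. If $T\ge6$ and $|b_k|\le2$ for $0\le k\le T$, then*
$$\max_{1\le k\le6}|b_k|\le B\big(W+B^R\,T\,2^{-T}\big).$$

Consider a formula of degree $t\ge12$ for $\nu_2$ or $\nu_3$, and put $T=\lfloor t/2\rfloor$. Suppose that it has $r$ irrational nodes, of total weight $W$.

We first bound $W$. Let $F$ be the Fejér kernel of degree $t$, so that $F\geq0$, $F(0)=t+1$ and $\int_{-\pi}^\pi F=2\pi$. For a node $\theta'$, apply the formula to $F(\theta-\theta')+F(\theta+\theta')$, which is a polynomial in $\cos\theta$ of degree at most $t$. The densities of $\nu_2$ and $\nu_3$ are at most $2/\pi$, so the weight of $\theta'$ is at most $4/(t+1)$. Hence
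$$W\le\frac{4r}{t+1}.$$

Let $z_1,\dots,z_{2r}$ be the numbers $e^{\pm2\mathrm i\theta}$ belonging to the irrational nodes, and let $v_j$ be half the weight of the corresponding node. With $p_i$ and $\zeta_i$ as before for the rational nodes,
$$\sum_jv_jz_j^k=a_k-\sum_ip_i\,\frac{\zeta_i^k+\zeta_i^{-k}}2,\qquad0\le k\le T.$$
Extend each automorphism $\sigma$ of a cyclotomic field containing the $\zeta_i$ to an embedding into $\mathbb C$ of the field generated over it by the $z_j$. All weights are rational, so
$$b_k^\sigma:=\sum_jv_j\,\sigma(z_j)^k=a_k-\sum_ip_i\operatorname{Re}\sigma(\zeta_i)^k .$$
In particular $|b_k^\sigma|\le2$ for $k\le T$, and Lemma 3.4 applies to every $\sigma$ with $R=2r$.

Let $\bar b_k$ be the average of $b_k^\sigma$ over $\sigma$. Then $a_k-\bar b_k=\sum_qu_qc_q(k)$ with $u_q\ge0$ and $\sum\varphi(q)u_q=1-W$. Lemma 3.3 gives
$$\Lambda_6(\bar b)\ge\Lambda_6(a)-1>\tfrac1{250}.$$
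The absolute values of the coefficients of $\Lambda_6$ sum to $6$. Therefore
$$\frac1{1500}\le B\Big(\frac{4r}{t+1}+B^{2r}\,T\,2^{-T}\Big).$$
For suitable absolute constants $c>0$ and $t_0$, this fails if $r<ct$ and $t\ge t_0$. For $12\le t<t_0$, Theorem 3.1 gives $r\ge1$. Decreasing $c$ proves the lower bound.

For the upper bound, start from the Gauss rule with $t+1$ nodes in the variable $\cos\theta$, and move its nodes slightly to rational numbers. The interpolatory weights of degree $t$ remain positive. They are rational, because the moments of $\cos\theta$ are rational. Now apply the product construction of Section 3.1. ∎

**Remark 3.5.** Theorem 3.1 does not give an efficiency gap that is uniform over grids or sample sizes. Rounding optimal real weights on a sufficiently fine grid gives efficiencies tending to $1$ as $n\to\infty$. The theorem shows that beyond the threshold the value $1$ is never attained.

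## 4. $\lambda$-designs of elements of finite order

We now turn to a general group $G$. The starting point is an argument of Thompson for finite groups (Isaacs, 1976, Problem 3.15), which does not in fact use the group structure of the design. It rests on a theorem of Siegel (1945): the conjugates of a totally positive algebraic integer other than $1$ have mean at least $3/2$.

**Lemma 4.1.** *Let $\chi$ be an irreducible character of $G$. Let $\xi$ be an exact design supported on elements of finite order, with $\int|\chi|^2\,d\xi=1$. Then*
$$3\,\xi(\chi=0)+\xi(|\chi|=1)\ge1 .$$

*Proof.* At each design point, $\chi$ is a sum of roots of unity. The Galois group of a cyclotomic field commutes with complex conjugation. Hence $|\chi|^2$ is either zero or a totally positive algebraic integer.

Put $p_0=\xi(\chi=0)$ and $p_1=\xi(|\chi|=1)$. Average the identity $\int|\chi|^2d\xi=1$ over the Galois group. Siegel's theorem gives $1\ge p_1+\frac32(1-p_0-p_1)$, which is the assertion. ∎

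If $G$ is non-abelian, its Lie algebra has a simple ideal $\mathfrak h$. The adjoint representation of $G$ on $\mathfrak h\otimes\mathbb C$ is irreducible. Its character $\chi_{\mathfrak h}$ is real, and is an eigenfunction with an eigenvalue that we denote by $\lambda_{\mathfrak h}$.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $G$ be a non-abelian compact connected Lie group with a bi-invariant metric, and let $\mathfrak h$ be a simple ideal of its Lie algebra. If $\lambda\ge C\lambda_{\mathfrak h}$, every $\lambda$-design on $G$ contains an element of infinite order. In particular, so does every exact optimal design if $0\in J$ and $\lambda_L\ge C\lambda_{\mathfrak h}$.*

*Proof.* Let $\eta$ be the highest root of $\mathfrak h$, and let $\rho$ be half the sum of its positive roots. A constituent of $\chi_{\mathfrak h}^j$ has a highest weight $\omega$ that is a sum of at most $j$ roots. Its eigenvalue therefore satisfies
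$$\langle\omega,\omega+2\rho\rangle\le j^2\langle\eta,\eta\rangle+2j\langle\eta,\rho\rangle\le j^2\lambda_{\mathfrak h}.$$
Thus a $k^2\lambda_{\mathfrak h}$-design reproduces the first $k$ moments of $\chi_{\mathfrak h}$.

Suppose that no constant $C$ exists. Then for every $k\ge2$ there are $G_k$, $\mathfrak h_k$ and a design $\xi_k$ of elements of finite order that reproduces the first $k$ moments of $\chi_{\mathfrak h_k}$. The law of $\chi_{\mathfrak h}$ under Haar measure depends only on $\mathfrak h$. After passing to a subsequence, either $\mathfrak h_k$ is fixed, or it runs through one classical series with rank tending to infinity.

In the first case the Haar law has compact support. It has no atoms, because $\chi_{\mathfrak h}$ is real analytic and non-constant.

In the second case, in terms of the defining representation, $\chi_{\mathfrak h}$ equals $|\operatorname{tr}g|^2-1$ for the unitary series. It equals $\frac12((\operatorname{tr}g)^2\mp\operatorname{tr}g^2)$ for the orthogonal and symplectic series, respectively. By Diaconis and Shahshahani (1994), each joint moment of these traces equals the corresponding Gaussian moment once the rank is large enough. The limit of $\operatorname{tr}g$ is a standard complex Gaussian variable $Z$ in the unitary case. In the other cases the limit of $(\operatorname{tr}g,\operatorname{tr}g^2)$ is $(Z_1,\pm1+\sqrt2Z_2)$, with independent standard real Gaussian variables $Z_1,Z_2$. Here $\mathrm{SO}(N)$ and $\mathrm O(N)$ have the same moments of degree less than $N$. Hence the moments of $\chi_{\mathfrak h_k}$ converge to those of
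$$|Z|^2-1\qquad\text{or}\qquad\tfrac12(Z_1^2-1)+\tfrac1{\sqrt2}Z_2 .$$
These laws have no atoms, and their moment generating functions are finite near zero.

In either case the limit law is determined by its moments. So the laws of $\chi_{\mathfrak h_k}$ under $\xi_k$ converge weakly to a law without atoms. By Lemma 4.1, each of them gives mass at least $1/3$ to the closed set $\{-1,0,1\}$. This is a contradiction.

The last assertion follows from Proposition 2.1(b). ∎

**Remark 4.3.** On a torus, the elements of order dividing $n$ form a $\lambda$-design for all large $n$. Thus a compact connected Lie group has $\lambda$-designs of elements of finite order for all $\lambda$ if and only if it is abelian. The proof of Theorem 4.2 does not give a value for $C$. The next section gives explicit bounds for particular groups.

## 5. Examples

### 5.1. Euler grids on $\mathrm{SO}(3)$

Suppose that all coefficients are of interest, so that $\ell=L$. By Theorem 3.1, an exact optimal design with rational Euler angles exists if and only if $L\le5$.

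For $L=5$, take $11$ equally spaced values of each of $\alpha$ and $\gamma$. For each $q$ in the following table, use the values $\beta=\pi j/q$ with $0<j<q$ and $\gcd(j,q)=1$.

| $q$ | $2$ | $3$ | $4$ | $5$ | $7$ | $16$ |
|---|---|---|---|---|---|---|
| weight of each value | $\frac{46}{315}$ | $\frac{32}{315}$ | $\frac4{315}$ | $\frac{32}{495}$ | $\frac{73}{3465}$ | $\frac{119}{3960}$ |

We have not tried to minimize the sample size of this design.

For $L\ge6$ there is no solution. This covers the grids $\beta_j=\pi j/n$ and $\beta_j=\pi(2j+1)/(2n)$, unions of such grids, and every rule for thinning or replicating their points. It remains true if $\alpha$ and $\gamma$ are unrestricted.

### 5.2. The docking model on $\mathbb S^2\times\mathrm{SO}(3)$

Consider the model of Chakraborty, Dette and Kroll (2024, Section 5.5). Its regressors are the products of spherical harmonics up to level $L_1$ and Wigner functions up to level $L_2$. Let all coefficients be of interest.

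**Corollary 5.1.** *An exact optimal design with all five angles rational exists if and only if $L_1\le5$ and $L_2\le5$.*

*Proof.* The proof of Proposition 2.1 shows that a design is optimal if and only if $M(\xi)=I$. This property passes from a design to its two marginals, and from two designs to their product. Apply Theorem 3.1 to each factor. ∎

### 5.3. Elements of finite order in $\mathrm{SU}(2)$ and $\mathrm{SO}(3)$

**Corollary 5.2.** *A $t$-design of elements of finite order exists on $\mathrm{SU}(2)$ if and only if $t\le11$, and on $\mathrm{SO}(3)$ if and only if $t\le5$.*

*Proof.* Identify $\mathrm{SU}(2)$ with $\mathbb S^3$, so that $\operatorname{tr}g=2\cos\theta$. Then $g$ has finite order if and only if $\theta$ is rational, and Section 3.2 gives $t\le11$. A $t$-design on $\mathrm{SO}(3)$ lifts to an antipodal $(2t+1)$-design on $\mathrm{SU}(2)$, which gives $t\le5$.

The binary icosahedral group is the vertex set of the $600$-cell, which is an $11$-design (Delsarte, Goethals and Seidel, 1977). This group and its image in $\mathrm{SO}(3)$ attain the two bounds. ∎

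Thus no collection of rotations of finite order has greater strength than the icosahedral group. By Theorem 3.2, a $t$-design on $\mathrm{SU}(2)$ with $t\ge12$ meets at least $ct$ conjugacy classes of elements of infinite order.

### 5.4. Unitary groups

A *unitary $t$-design* is an exact design on $\mathrm U(N)$ that gives the Haar average of $g^{\otimes t}\otimes\bar g^{\otimes t}$. In particular, it reproduces the moments of $x=|\operatorname{tr}g|^2$ up to order $t$.

**Theorem 5.3.** *Let $N\ge2$. If every point of a unitary $t$-design in $\mathrm U(N)$ has finite order modulo scalars, then $t\le7$. For $N=2$ one has $t\le5$, and this bound is attained.*

*Proof.* The case $N=2$ is Corollary 5.2, since $\mathrm{PU}(2)\cong\mathrm{SO}(3)$. Let $N\ge3$, and suppose that $\xi$ is such a design with $t=8$. After multiplying its points by scalars, we may assume that they have finite order. Put
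$$P(x)=x^4-20x^3+120x^2-230x+82 .$$
Then $P(1)^2=2209$ and $P(0)^2=6724>3\cdot2209$. Lemma 4.1 with $\chi=\operatorname{tr}$ gives
$$\int P(x)^2\,d\xi_0=\int P(x)^2\,d\xi\ge2209 . \tag{5.1}$$

On the other hand,
$$P^2=x^8-40x^7+640x^6-5260x^5+23764x^4-58480x^3+72580x^2-37720x+6724 .$$
By Schur–Weyl duality, $\int x^k\,d\xi_0$ is the sum of the squared dimensions of the irreducible representations of $S_k$ whose diagrams have at most $N$ rows (see Rains, 1998). For $k=0,1,2,3$ and $N\ge3$ these moments are $1,1,2,6$. The hook length formula gives the remaining ones.

| $N$ | $k=4$ | $k=5$ | $k=6$ | $k=7$ | $k=8$ | $\int P^2\,d\xi_0$ |
|---|---|---|---|---|---|---|
| $3$ | 23 | 103 | 513 | 2761 | 15767 | 1723 |
| $4$ | 24 | 119 | 694 | 4582 | 33324 | 1884 |
| $5$ | 24 | 120 | 719 | 5003 | 39429 | 1889 |
| $6$ | 24 | 120 | 720 | 5039 | 40270 | 1930 |
| $7$ | 24 | 120 | 720 | 5040 | 40319 | 1939 |
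| $\ge8$ | 24 | 120 | 720 | 5040 | 40320 | 1940 |

Every entry in the last column contradicts (5.1). ∎

We do not know whether the bound $7$ is attained for any $N\geq3$.

## Appendix A. Details of the proofs

### A.1. The inequalities in Lemma 3.3

For $y=(y_1,\dots,y_T)$ put
$$H(q)=\sum_{d\mid q,\ d\le T}\mu(q/d)\,y_d .$$
By Möbius inversion of the formula for $c_q(k)$,
$$H(q)=\sum_{d\le T}\frac{y_d}d\sum_{k\mid d}\mu(d/k)\,c_q(k).$$
Collecting terms shows that $H(q)=\Lambda_T(c_q(1),\dots,c_q(T))$ for the four vectors $y$ in the table below. We must show that $H\le\varphi$.

If $q=2^a3^b$, then $H(q)=0$ except possibly for the listed values of $q$.

| $q$ | 1 | 2 | 3 | 4 | 6 | 8 | 9 | 12 | 18 | 24 | 36 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\varphi(q)$ | 1 | 1 | 2 | 2 | 2 | 4 | 6 | 4 | 6 | 8 | 12 |
| $y=(-2,-1)$ | −2 | 1 | 2 | 1 | −1 | 0 | 0 | −1 | 0 | 0 | 0 |
| $y=(1,2,3)$ | 1 | 1 | 2 | −2 | −4 | 0 | −3 | 2 | 3 | 0 | 0 |
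| $y=(-4,-3,-2,-4)$ | −4 | 1 | 2 | −1 | 1 | 4 | 2 | 1 | −2 | −4 | 0 |
| $y=(-6,-5,-4,-3,-2,-6)$ | −6 | 1 | 2 | 2 | −3 | 3 | 4 | 4 | 2 | −3 | −6 |

The inequality $H\le\varphi$ holds throughout the table. If $q'$ is coprime to $q$ and all its prime factors exceed $T$, then $H(qq')=\mu(q')H(q)$.

For the first three vectors it follows that $|H|\le4$ everywhere. Every $q$ with $\varphi(q)<4$ is in the table, so these cases are complete.

For the last vector we must also consider the prime $5$. We have
$$H(5)=4,\qquad H(10)=1,\qquad H(15)=0,\qquad H(30)=1 .$$
If $q=2^a3^b$ does not divide $6$, then $H(5q)=-H(q)$. If $25\mid q$, only $d=5$ can contribute, so $|H(q)|\le2$. Hence $|H|\le6$ everywhere. The only $q$ with $\varphi(q)<6$ that are missing from the table are $5$ and $10$, and there $H\le4=\varphi$. ∎

### A.2. Proof of Lemma 3.4

Define
$$f(w)=\sum_{j}\frac{v_j}{1-z_jw},\qquad S(w)=\sum_{k=0}^Tb_kw^k,\qquad Q(w)=\prod_{j}\frac{1-z_jw}{\max(1,|z_j|)} .$$
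The function $Q\,(f-S)$ is a polynomial with a zero of order at least $T+1$ at the origin. On $|w|=1$ we have $|Q|\le2^R$, $|Qf|\le2^R$ and $|S|\le2(T+1)$. By the Schwarz lemma,
$$|Q(w)|\,|f(w)-S(w)|\le2^R(2T+3)\,2^{-T-1},\qquad|w|\le\tfrac12. \tag{A.1}$$

For $z\in\mathbb C$, consider the two functions
$$\varrho\mapsto\frac1{2\pi}\int_0^{2\pi}\frac{dx}{|1-z\varrho e^{\mathrm ix}|},\qquad \varrho\mapsto\log^+\frac{\max(1,|z|)}{\big|1-|z|\varrho\big|}.$$
Their means over $\varrho\in[\frac14,\frac12]$ are bounded by an absolute constant $B_0$. For $|z|\le1$ this is clear, because both denominators are at least $\frac12$. For $|z|>1$ it follows from the local integrability of $|w-z^{-1}|^{-1}$ in the plane and of $\log|\varrho-|z|^{-1}|$ on the line, uniformly in $z$.

Sum the first function over $z=z_j$ with weights $v_j$, and the second without weights. By Markov's inequality there is a $\varrho\in[\frac14,\frac12]$ at which both sums are at most three times the bounds for their means. For this $\varrho$,
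$$\frac1{2\pi}\int_0^{2\pi}|f(\varrho e^{\mathrm ix})|\,dx\le3B_0W,\qquad\min_{|w|=\varrho}|Q(w)|\ge e^{-3B_0R}.$$
Cauchy's formula for the polynomial $S$, together with (A.1), now gives
$$|b_k|\,4^{-k}\le\frac1{2\pi}\int_0^{2\pi}|S(\varrho e^{\mathrm ix})|\,dx\le3B_0W+(2e^{3B_0})^R(2T+3)\,2^{-T-1}$$
for $k\le6$. This proves the lemma. ∎
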